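# Plastic Limits of Phase-Field Topology Optimization with Local Stress Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The phase-field method of Burger and Stainko for stress-constrained elastic design has two small parameters: the interface width $\epsilon$, and a parameter $\beta$ that switches off Hooke's law in the void. We ask which problem it solves when both vanish. In the plane, for the double-obstacle potential and under a safe-load condition, we prove that $\beta/\epsilon\to0$ gives $\Gamma$-convergence to the *plastic* design problem. Hooke's law and the displacement bounds are lost. An explicit example shows that the condition on $\beta/\epsilon$ is sharp, and that the elastic stress in the limit design can be almost twice the allowed one.

The finite element scheme has the same limit if a quasi-uniform mesh resolves the interface and $\beta$ is small enough to make the underlying 0–1 reformulation exact. For each prescribed mesh regularity, we also construct a displacement-constrained beam on which no choice of $\epsilon$ makes the global minimizers of the exact scheme converge to the elastic optimum. A larger, inexact $\beta$ restores convergence for this beam.

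**Keywords:** Topology Optimization, Local Stress Constraints, Phase-Field Methods, Plastic Design, $\Gamma$-Convergence.

**AMS Subject Classification:** 74P05, 74P15, 49J45, 74S05.

## 1 Introduction

A stress bound can be imposed on a structure in two ways. In elastic design, the stress determined by Hooke's law has to satisfy it. In plastic design, it is enough that some stress field in equilibrium with the load satisfies it (cf. [10, 12]). Burger and Stainko [9] proposed a method for the elastic problem, which combines the linear 0–1 reformulation of Stolpe and Svanberg [17] with a phase field. We show that the interaction of these two ingredients can turn it into a method for the plastic problem.

We first fix the setting. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. The clamped part $\Gamma_D$, which may be empty, and the loaded part $\Gamma_N$ are finite unions of closed arcs of $\partial\Omega$ with $\mathcal H^1(\Gamma_D\cap\Gamma_N)=0$. The traction $t\in L^\infty(\Gamma_N;\mathbb R^2)$ is nonzero almost everywhere. Let $H^1_D$ be the space of fields in $H^1(\Omega;\mathbb R^2)$ that vanish on $\Gamma_D$. Restrictions of fields in $C_c^\infty(\mathbb R^2\setminus\Gamma_D)$ are dense in it. With $e(v)$ the symmetric gradient, the equilibrated stresses are
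$$
\Sigma=\Big\{s\in L^\infty(\Omega;\mathbb R^{2\times2}_{\rm sym})\ \Big|\ \int_\Omega s:e(v)\,dx=\int_{\Gamma_N}t\cdot v\,d\mathcal H^1\quad\forall v\in H^1_D\Big\}.
$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest modulus of an entry. The allowed stresses form a compact convex set $K$ with $0$ in its interior, and $\sigma_*=\max_{A\in K}\|A\|$. The total stress constraints of [9] correspond to a box $K$. The elasticity tensor $\mathbf C$ is constant, symmetric and positive definite, and $U>0$ bounds the displacement. Throughout we assume the *safe-load condition*:
$$
\text{there are }\theta\in(0,1)\text{ and }s^0\in\Sigma\text{ with }s^0\in\theta K\text{ a.e.}\tag{1.1}
$$
This is the static counterpart of the strict feasibility assumption in [9, Section 4.1].

A *plastic design* is a pair $(E,s)$, where $E\subset\Omega$ has finite perimeter, $s\in\Sigma$, and $s\in\chi_EK$ almost everywhere. It is an *elastic design* if in addition $s=\chi_E\mathbf Ce(u)$ for some $u\in H^1_D$ with $\|u\|\le U$. For a given $\gamma>0$, the cost of a design is
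$$
J(E)=\gamma|E|+c_0\operatorname{Per}(E;\Omega),\qquad c_0=\frac{\pi}{4\sqrt2}.
$$
Its infimum over plastic designs is denoted by $m_{\rm pl}$.

With the double-obstacle potential $W(r)=r(1-r)$, the relaxation of [9] minimizes
$$
M_\epsilon(\rho)=\gamma\int_\Omega\rho\,dx+P_\epsilon(\rho),\qquad P_\epsilon(\rho)=\int_\Omega\Big(\frac\epsilon2|\nabla\rho|^2+\frac{W(\rho)}{\epsilon}\Big)dx,
$$
over $(\rho,u,s)\in H^1(\Omega)\times H^1_D\times\Sigma$, subject to
$$
0\le\rho\le1,\qquad s\in\rho K,\qquad \beta\|\mathbf Ce(u)-s\|\le1-\rho,\qquad\|u\|\le U.\tag{1.2}
$$
We denote the infimum by $m(\epsilon,\beta)$. The auxiliary condition $\rho=1$ on $\Gamma_N$ is added in [9]. We omit it in the continuous problem and keep it in the discrete one.

Where $\rho=1$, the third constraint is Hooke's law. Where $\rho=0$, it bounds the strain in the void. This artificial bound disappears only as $\beta\to0$, so one would like $\beta$ to be as small as possible. The question of this paper is what happens when $\beta$ and $\epsilon$ are both small.

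The basic observation is that lowering $\rho$ from $1$ to $1-O(\beta)$ suspends Hooke's law at a cost of only $O(\beta/\epsilon)$. The change is invisible in the limit density. It leads to the following results.

- If $\epsilon\to0$ and $\beta/\epsilon\to0$, the relaxation $\Gamma$-converges to the plastic design problem (Theorem 3.2). No regularity or stress margin is required of the limit designs.
- If $\beta/\epsilon$ stays bounded away from zero, violations of Hooke's law carry a cost in the limit (Theorem 3.3). For a disc under tension, the optimal values tend to $m_{\rm pl}$ if and only if $\beta/\epsilon\to0$ (Theorem 5.1).
- On a mesh of size $h$, making the artificial bound redundant forces $\beta=O(h)$. On quasi-uniform meshes with $h/\epsilon\to0$, the scheme then converges to the plastic problem (Theorem 4.2).
- For a suitable beam, depending on the mesh regularity, discrete minimizers with such a $\beta$ stay away from the unique elastic optimum however $\epsilon$ is coupled to $h$ (Theorem 5.4).

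Sharp-interface limits in structural optimization were established by Bourdin and Chambolle [7] and by Blank, Garcke, Hecht and Rupprecht [6], and for elastoplastic materials by Almi and Stefanelli [1]. In those works the state equation is imposed exactly, and the constitutive law survives in the limit. Our mechanism is closer to the emergence of plasticity from damage models, where a ratio of small parameters also selects the limit (Iurlano [11]; Babadjian, Iurlano and Rindler [4]). Those results concern the stored energy of a given body. Here the body is unknown, and equilibrium and a pointwise stress bound must be preserved exactly. The influence of $h/\epsilon$ on the interfacial energy alone is known from [5, 8]. We know of no earlier analysis of the joint limit in (1.2).

Section 2 proves compactness and approximation results for plastic designs. Section 3 treats the continuous relaxation and Section 4 its discretization. Section 5 contains the two examples.

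## 2 Plastic Designs

In this section we show that all limits of (1.2) are plastic designs, and that every plastic design can be approximated by smooth ones. We use standard facts on sets of finite perimeter from [3]. The reduced boundary of $E$ is denoted by $\partial^*E$.

### 2.1 Compactness

Put $\Phi(r)=\int_0^r\sqrt{2W}$, so that $\Phi(1)=c_0$. The first lemma is the classical argument of Modica [14].

**Lemma 2.1.** *Let $\epsilon_n\to0$, and let $(\rho_n,u_n,s_n)$ be feasible for (1.2) with some $\beta_n>0$. Suppose that $M_{\epsilon_n}(\rho_n)$ is bounded, and let $\mu_n$ be the integrand of $P_{\epsilon_n}(\rho_n)$. Along a subsequence, $\rho_n\to\chi_E$ in $L^1$, $s_n\overset{*}{\rightharpoonup}s$ in $L^\infty$, and $\mu_n\,dx\overset{*}{\rightharpoonup}\mu$ as measures on $\overline\Omega$. The pair $(E,s)$ is a plastic design, and*
$$
\lim M_{\epsilon_n}(\rho_n)\ge J(E)+\mu\big(\overline\Omega\setminus(\Omega\cap\partial^*E)\big).\tag{2.1}
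$$

*Proof.* Since $|\nabla\Phi(\rho_n)|\le\mu_n$, the functions $\Phi(\rho_n)$ are bounded in $BV(\Omega)$. Since $\int W(\rho_n)\to0$, a subsequence of $\rho_n$ converges to a characteristic function $\chi_E$. Lower semicontinuity gives $\mu\ge c_0|D\chi_E|$ in $\Omega$, and hence (2.1). The conditions $s\in\Sigma$ and $s\in\rho K$ are closed and convex in $(\rho,s)$, so they pass to weak limits. ∎

### 2.2 Approximation from Outside

The usual smoothing of a set removes some material, and therefore destroys the constraint $s\in\chi_EK$. One-sided approximation with convergence of perimeters is not possible for general sets (cf. [16]). In the plane we can avoid this obstruction by first discarding components that do not carry the load.

We need two facts. The first is a standard consequence of the trace theorem. If $f\in BV_{\rm loc}(\mathbb R^2)$ is nonnegative, with traces $f^\pm$ on the two sides of $\partial\Omega$, and $A$ is closed, then
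$$
\limsup_{r\to0}\frac1r\int_{A\cap\{\operatorname{dist}(\cdot,\partial\Omega)<r\}}f\,dx\le C_\Omega\int_{A\cap\partial\Omega}(f^++f^-)\,d\mathcal H^1.\tag{2.2}
$$

The second is the structure theorem of Ambrosio, Caselles, Masnou and Morel [2]. Up to null sets, a bounded set $F\subset\mathbb R^2$ of finite perimeter is a disjoint union of at most countably many components
$$
F_i=\operatorname{int}\Lambda_i\setminus\bigcup_j\operatorname{int}\Lambda_{ij}.
$$
Here $\Lambda_i$ and $\Lambda_{ij}$ are rectifiable Jordan curves, which partition $\partial^*F$ up to $\mathcal H^1$-null sets. Each connected open subset of $F$ with finite perimeter lies, up to a null set, in one component.

**Lemma 2.2.** *Let $(E,s)$ be a plastic design and $\delta>0$. There are a smooth bounded open set $G\subset\mathbb R^2$, a compact set $Z$ with $\Gamma_N\subset Z\subset G$, and $s'\in\Sigma$ with $s'\in\chi_ZK$, such that*
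$$
|(G\cap\Omega)\triangle E|+\int_\Omega|s'-s|\,dx<\delta,\qquad \mathcal H^1(\partial G\cap\overline\Omega)<\operatorname{Per}(E;\Omega)+\delta.
$$

*Proof.* It suffices to obtain these bounds with a fixed multiple of $\delta$.

*Step 1: covering the loaded boundary.* Test the equilibrium equation with $v=(1-\operatorname{dist}(\cdot,\partial\Omega)/r)_+\varphi$, where $\varphi\in C_c^\infty(\mathbb R^2\setminus\Gamma_D;\mathbb R^2)$. Letting $r\to0$ and using (2.2) gives
$$
\Big|\int_{\Gamma_N}t\cdot\varphi\,d\mathcal H^1\Big|\le C\int_{\partial\Omega}|\varphi|\operatorname{tr}\chi_E\,d\mathcal H^1.
$$
Since $t\neq0$, the trace of $\chi_E$ is $1$ almost everywhere on $\Gamma_N$.

Extend $E$ to a bounded set $\tilde E$ of finite perimeter with $\tilde E\cap\Omega=E$ and $\operatorname{Per}(\tilde E;\partial\Omega)=0$. A suitable level set of the extension in [3, Proposition 3.21] has these properties. Both traces of $\chi_{\tilde E}$ are then $1$ on $\Gamma_N$.

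Let $N_r=\{\operatorname{dist}(\cdot,\Gamma_N)<r\}$. Applying (2.2) to $1-\chi_{\tilde E}$ on shrinking closed neighbourhoods of $\Gamma_N$ gives $|N_r\setminus\tilde E|=o(r)$. By the coarea formula we can choose $r$ with
$$
|N_r|<\delta,\qquad\mathcal H^1(\partial N_r)<\infty,\qquad\mathcal H^1(\partial N_r\setminus\tilde E^{(1)})<\delta,
$$
where $\tilde E^{(1)}$ is the set of points of density one. Thus $F=\tilde E\cup N_r$ satisfies $\operatorname{Per}(F;\overline\Omega)<\operatorname{Per}(E;\Omega)+\delta$.

*Step 2: discarding components.* The set $N_r$ has finitely many connected components. For large $k$, therefore, $F'=F_1\cup\dots\cup F_k$ contains $N_r$ up to a null set, and $|F\setminus F'|<\delta$.

Extend $s$ by zero. It is divergence-free in $O=\mathbb R^2\setminus(\Gamma_D\cup\Gamma_N)$. For any set $A$ of finite perimeter, mollifying $\chi_A$ shows that
$$
|\operatorname{div}(\chi_As)|\le C|D\chi_A|\quad\text{in }O.
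$$
The measures $|D\chi_{F'}|$ and $|D\chi_{F\setminus F'}|$ are mutually singular. Hence so are $\operatorname{div}(\chi_{F'}s)$ and $\operatorname{div}(\chi_{F\setminus F'}s)$ in $O$. Their sum is zero, so both vanish.

The field $\chi_{F\setminus F'}s$ is zero on $N_r$, and is therefore divergence-free in all of $\mathbb R^2\setminus\Gamma_D$. It follows that $s'=\chi_{F'}s$ belongs to $\Sigma$.

*Step 3: filling holes and smoothing.* The compact set
$$
Z=\bigcup_{i\le k}\Big(\overline{\operatorname{int}\Lambda_i}\setminus\bigcup_{j\le\ell}\operatorname{int}\Lambda_{ij}\Big)
$$
contains almost all of $F'$, and hence all of $N_r$. For large $\ell$ we have $|Z\setminus F'|<\delta$.

Replace each of these curves $\Lambda_i$ by a level curve of its exterior Riemann map, and each $\Lambda_{ij}$ by a level curve of its interior Riemann map. The derivative of the Riemann map of a rectifiable Jordan domain belongs to the Hardy class with exponent one [15, Section 6.3]. Consequently the parametrized level curves converge to the original curves in $W^{1,1}$.

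For level curves close enough to the original ones, we obtain an open set $G'\supset Z$ whose boundary lies on these curves, with $|G'\setminus Z|<\delta$. Since $\overline\Omega$ is closed, we can also ensure that
$$
\operatorname{Per}(G';\overline\Omega)<\operatorname{Per}(F;\overline\Omega)+\delta.
$$

Finally, suitable smooth superlevel sets of mollifications of $\chi_{G'}$ converge to $G'$ in measure and in perimeter [3, Theorem 3.42]. They eventually contain $Z$. Their perimeter measures converge weakly, so the upper limit of their perimeters in $\overline\Omega$ is at most $\operatorname{Per}(G';\overline\Omega)$. One of them serves as $G$. ∎

## 3 Limits of the Phase-Field Relaxation

We now let $\epsilon$ tend to zero and examine the effect of the ratio $\beta/\epsilon$.

### 3.1 The Plastic Regime

We begin with the price of suspending Hooke's law.

**Lemma 3.1.** *Let $\rho\in H^1(\Omega;[0,1])$ and $s\in\Sigma$ with $s\in\rho K$. If $\alpha=\sigma_*\beta/(1-\theta)\le1$, then*
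$$
\hat\rho=(1-\alpha)\rho+\alpha\theta,\qquad\hat u=0,\qquad\hat s=(1-\alpha)s+\alpha s^0
$$
*is feasible for (1.2), and $M_\epsilon(\hat\rho)\le M_\epsilon(\rho)+\alpha|\Omega|(\gamma+1/\epsilon)$.*

*Proof.* Convexity gives $\hat s\in\Sigma$ and $\hat s\in\hat\rho K$. Moreover,
$$
1-\hat\rho\ge\alpha(1-\theta)=\beta\sigma_*\ge\beta\|\hat s\|.
$$
The energy bound holds because $|\hat\rho-\rho|\le\alpha$, $|\nabla\hat\rho|\le|\nabla\rho|$, and $W$ is 1-Lipschitz on $[0,1]$. ∎

The optimal transition profile for $W$ is
$$
q(y)=\tfrac12\big(1+\sin(\sqrt2\,y)\big)\quad\text{for }|y|\le\pi/(2\sqrt2),
$$
continued by the constants $0$ and $1$. It belongs to $C^{1,1}(\mathbb R)$ and satisfies $\frac12q'^2=W(q)$. Let $G$ be smooth, bounded and open, with signed distance $d_G$ positive inside, and put $\rho^\epsilon=q(d_G/\epsilon)$. By the coarea formula, the energy densities of $\rho^\epsilon$ converge to $c_0\mathcal H^1$ restricted to $\partial G$. Hence
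$$
\limsup_{\epsilon\to0}M_\epsilon(\rho^\epsilon)\le\gamma|G\cap\Omega|+c_0\mathcal H^1(\partial G\cap\overline\Omega).\tag{3.1}
$$

**Theorem 3.2.** *Let $\epsilon_n\to0$ and $\beta_n/\epsilon_n\to0$. The relaxed problems $\Gamma$-converge to the plastic design problem in the following sense.*

1. *Every feasible sequence with bounded objective has a subsequence along which $\rho_n\to\chi_E$ in $L^1$ and $s_n\overset{*}{\rightharpoonup}s$. Each such limit is a plastic design, and $\liminf M_{\epsilon_n}(\rho_n)\ge J(E)$ along the subsequence.*
2. *For every plastic design $(E,s)$ there are triples $(\rho_n,0,s_n)$, feasible for large $n$, with $(\rho_n,s_n)\to(\chi_E,s)$ in $L^1$ and $M_{\epsilon_n}(\rho_n)\to J(E)$.*

*In particular, $m(\epsilon_n,\beta_n)\to m_{\rm pl}$, and all accumulation points of minimizers are optimal plastic designs. The limit problem is independent of $\mathbf C$ and $U$.*

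*Proof.* The first assertion is Lemma 2.1. For the second, take $G$, $Z$ and $s'$ from Lemma 2.2. For small $\epsilon$ we have $\rho^\epsilon=1$ on $Z$, so $s'\in\rho^\epsilon K$. Apply Lemma 3.1 to $(\rho^{\epsilon_n},s')$.

The resulting densities and stresses converge in $L^1(\Omega)$ to $(\chi_G,s')$. Since $\alpha_n/\epsilon_n\to0$, (3.1) bounds the upper limit of their objective values by $J(E)+(\gamma+c_0)\delta$. A diagonal choice with $\delta\to0$, together with the first assertion, proves the second. The statements on optimal values and minimizers follow from these two assertions. ∎

### 3.2 The Cost of Incompatibility

If $\beta$ is at least of order $\epsilon$, the excess of the objective over $J(E)$ controls the failure of Hooke's law and of the clamping condition. As usual, $BD(\Omega)$ denotes the integrable fields $w$ for which $e(w)$ is a finite measure.

**Theorem 3.3.** *Let $\epsilon_n\to0$ and $\beta_n\ge\lambda\epsilon_n$ with $\lambda>0$. For a convergent subsequence as in Lemma 2.1, there is $w\in BD(\Omega)$ with $\|w\|\le U\chi_E$ such that*
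$$
\big|e(w)-\mathbf C^{-1}s\,dx\big|(\Omega\setminus\partial^*E)+\int_{\Gamma_D}|w|\,d\mathcal H^1\le C\Big(U+\frac1\lambda\Big)\Big(\lim M_{\epsilon_n}(\rho_n)-J(E)\Big).
$$
*The constant $C$ depends only on $\mathbf C$.*

*Proof.* Put $\varphi_n=\Phi(\rho_n)/c_0$, $w_n=\varphi_nu_n$ and $z_n=\mathbf Ce(u_n)-s_n$. With $\odot$ the symmetric tensor product,
$$
e(w_n)-\varphi_n\mathbf C^{-1}s_n=\varphi_n\mathbf C^{-1}z_n+u_n\odot\nabla\varphi_n.
$$
Since $\varphi_n\le C\rho_n$, the constraints give
$$
\varphi_n|z_n|\le C\,\frac{\rho_n(1-\rho_n)}{\beta_n}\le\frac C\lambda\,\mu_n.
$$
Also $|\nabla\varphi_n|\le\mu_n/c_0$. Therefore
$$
|e(w_n)-\varphi_n\mathbf C^{-1}s_n|\le C(U+1/\lambda)\,\mu_n.
$$
After extension by zero, this holds in the open set $O=\mathbb R^2\setminus\overline{\partial\Omega\setminus\Gamma_D}$, because $w_n=0$ on $\Gamma_D$.

Let $w$ be a weak-* accumulation point of $w_n$ in $L^\infty$. Since $\varphi_n\to\chi_E$ in $L^1$, we obtain $\|w\|\le U\chi_E$ and
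$$
|e(w)-\mathbf C^{-1}s\,dx|\le C(U+1/\lambda)\,\mu\quad\text{in }O.
$$
On $\Gamma_D\cap O$ the measure $e(w)$ has density $-w\odot\mathbf n$ with respect to $\mathcal H^1$, where $\mathbf n$ is the outer normal. Since $|w\odot\mathbf n|\ge|w|/\sqrt2$, the claim follows from (2.1). ∎

## 4 Discretization

We turn to the finite element scheme of [9], with $\Omega$ a polygon. A conforming triangulation $\mathcal T^h$ is called *$\vartheta$-regular* if:

- each triangle has diameter at most $h$ and contains a disc of radius $\vartheta h$;
- $\Gamma_D$ and $\Gamma_N$ are unions of edges;
- no triangle has all three vertices on $\Gamma_N$.

We keep $\vartheta$ fixed as $h\to0$. Let $\mathcal V^h$ be the continuous piecewise affine functions, $I^h$ the nodal interpolation, and $\mathcal P^h$ the operator of averaging over triangles.

The discrete unknowns are $\rho\in\mathcal V^h$, $u\in(\mathcal V^h)^2\cap H^1_D$, and a piecewise constant symmetric field $s$. Equilibrium is tested against $(\mathcal V^h)^2\cap H^1_D$. One minimizes $M_\epsilon(\rho)$ subject to this discrete equilibrium and
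$$
\begin{gathered}
0\le\rho\le1,\qquad\rho=1\text{ on }\Gamma_N,\qquad\|u\|\le U,\\
s\in(\mathcal P^h\rho)K,\qquad\beta\|\mathbf Ce(u)-s\|\le1-\mathcal P^h\rho.
\end{gathered}\tag{4.1}
$$
The feasible set is compact, so a minimizer exists whenever it is nonempty.

Lemma 2.1 remains valid for discrete feasible sequences with $h_n\to0$. Indeed, $\rho_n\to\chi_E$ in $L^1$ implies $\mathcal P^{h_n}\rho_n\to\chi_E$, and equilibrium passes to the limit when tested with interpolants of smooth fields.

### 4.1 Exact Parameters on Resolving Meshes

We call $\beta$ *exact* if $\beta\|\mathbf Ce(u)\|\le1$ for every $u\in(\mathcal V^h)^2\cap H^1_D$ with $\|u\|\le U$. This means that the last constraint in (4.1) is redundant in empty elements, so that the 0–1 reformulation excludes no admissible displacement.

Take $u=(U\phi,0)$, where $\phi$ is the hat function of a node outside $\Gamma_D$. On an adjacent triangle, $|\nabla\phi|\ge1/h$ and hence $\|e(u)\|\ge U/(\sqrt5h)$. Every exact parameter therefore satisfies
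$$
\beta\le Ch/U,\qquad\text{with }C=3\text{ if }\mathbf C\text{ is the identity}.\tag{4.2}
$$

The next lemma is the discrete form of Lemma 3.1.

**Lemma 4.1.** *Let $\rho\in\mathcal V^h$ take values in $[0,1]$ and equal $1$ on $\Gamma_N$. Let $s\in\Sigma$ with $s\in\rho K$, and suppose that $\alpha=3\sigma_*\beta/(1-\theta)\le1$. Put $\hat s=\mathcal P^h((1-\alpha)s+\alpha s^0)$. Then there is $\hat\rho\in\mathcal V^h$ with $|\hat\rho-\rho|\le\alpha$ such that $(\hat\rho,0,\hat s)$ is feasible for (4.1) and*
$$
M_\epsilon(\hat\rho)\le M_\epsilon(\rho)+\alpha|\Omega|\Big(\gamma+\frac1\epsilon\Big)+2\sqrt{bP_\epsilon(\rho)}+b,\qquad b=\frac{C\epsilon\alpha^2}{h}.\tag{4.3}
$$
*The constant $C$ depends only on $\Gamma_N$ and $\vartheta$.*

*Proof.* Let $\psi\in\mathcal V^h$ be $1$ at the nodes on $\Gamma_N$ and $0$ at all other nodes, so that $\int|\nabla\psi|^2\le C/h$. Set
$$
\hat\rho=(1-\alpha)\rho+\alpha\theta+\alpha(1-\theta)\psi.
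$$
This function takes values in $[0,1]$ and equals $1$ on $\Gamma_N$. Averaging preserves discrete equilibrium, since discrete strains are piecewise constant. Convexity and $0\in K$ give $\hat s\in(\mathcal P^h\hat\rho)K$.

Each triangle has a vertex at which $1-\hat\rho\ge\alpha(1-\theta)$. Hence $1-\mathcal P^h\hat\rho\ge\beta\sigma_*\ge\beta\|\hat s\|$. The estimate follows from $|\hat\rho-\rho|\le\alpha$ and $|\nabla\hat\rho|\le|\nabla\rho|+\alpha|\nabla\psi|$. ∎

**Theorem 4.2.** *Consider $\vartheta$-regular meshes with $\epsilon_n\to0$ and $h_n/\epsilon_n\to0$. Suppose that $\beta_n=O(h_n)$, as is the case for exact parameters. Then all conclusions of Theorem 3.2 hold for the discrete problems (4.1).*

*Proof.* Only the recovery sequence remains to be constructed. Take $G$, $Z$, $s'$ and $\rho^\epsilon$ as in the proof of Theorem 3.2. The function $\rho^\epsilon$ is locally constant outside a strip of width $O(\epsilon)$ around $\partial G$, and $|D^2\rho^\epsilon|\le C/\epsilon^2$. For $h\le\epsilon$, the interpolation estimates give
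$$
\frac1\epsilon\int_\Omega|I^h\rho^\epsilon-\rho^\epsilon|\,dx+\epsilon\int_\Omega|\nabla(I^h\rho^\epsilon-\rho^\epsilon)|^2dx\le C\,\frac{h^2}{\epsilon^2}.
$$
Thus (3.1) also holds for $I^{h_n}\rho^{\epsilon_n}$.

For large $n$ this interpolant equals $1$ on $Z\cap\overline\Omega$, so Lemma 4.1 applies to it with the stress $s'$. The error terms in (4.3) tend to zero, because $\alpha_n=O(h_n)$ and $b_n=O(\epsilon_nh_n)$. A diagonal choice with $\delta\to0$ completes the proof. ∎

### 4.2 Estimates for Other Parameter Choices

Two further estimates hold without any relation between the parameters. The first shows that unresolved interfaces are expensive. The second shows that the displacement bound limits the compliance when $\beta\gg\epsilon$.

**Lemma 4.3.** *Every feasible triple of (4.1) satisfies*
$$
P_\epsilon(\rho)\ge\frac\vartheta5\Big(1+\frac h\epsilon\Big)\int_\Omega|\nabla\Phi(\rho)|\,dx,\tag{4.4}
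$$
$$
\int_\Omega s:\mathbf C^{-1}s\,dx\le U\int_{\Gamma_N}(|t_1|+|t_2|)\,d\mathcal H^1+C\,\frac\epsilon\beta\,P_\epsilon(\rho),\tag{4.5}
$$
*where $C$ depends only on $K$ and $\mathbf C$.*

*Proof.* Let $r_1,r_2,r_3$ be the nodal values of $\rho$ on a triangle $T$. A product of two barycentric coordinates has integral at least $|T|/12$. Therefore
$$
\int_TW(\rho)\,dx\ge\frac{|T|}{12}\sum_{i,j}r_i(1-r_j)=\frac34|T|\,W(\mathcal P^h\rho).\tag{4.6}
$$
The sum is at least $(\max r_i-\min r_i)^2$, which is at least $(2\vartheta h|\nabla\rho|)^2$. Hence $\int|\nabla\rho|^2\le3(\vartheta h)^{-2}\int W(\rho)$. The Cauchy–Schwarz inequality now gives
$$
\int_\Omega|\nabla\Phi(\rho)|\,dx\le\frac{\sqrt6}{\vartheta h}\int_\Omega W(\rho)\,dx\le\frac{\sqrt6\,\epsilon}{\vartheta h}P_\epsilon(\rho).
$$
Together with $\int|\nabla\Phi(\rho)|\le P_\epsilon(\rho)$, this proves (4.4).

For (4.5), put $z=\mathbf Ce(u)-s$ and test the discrete equilibrium with $u$:
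$$
\int_\Omega s:\mathbf C^{-1}s\,dx=\int_{\Gamma_N}t\cdot u\,d\mathcal H^1-\int_\Omega s:\mathbf C^{-1}z\,dx.
$$
The constraints give $|s||z|\le CW(\mathcal P^h\rho)/\beta$, and (4.6) finishes the proof. ∎

## 5 Examples

In the first example the limit design violates the stress bound. In the second the displacement bound is the active constraint, and we treat all couplings of $\epsilon$ and $h$.

### 5.1 A Disc Example

Let $\Omega$ be the unit disc, with $\Gamma_D=\emptyset$, $\Gamma_N=\partial\Omega$ and $t=\mathbf n$. Let $\mathbf C$ be isotropic. For $\kappa>1$, let $K$ consist of the symmetric matrices with eigenvalues in $[-\kappa,\kappa]$. Condition (1.1) holds with $s^0=I$. For large $U$, the full disc is an elastic design that satisfies all bounds strictly.

**Theorem 5.1.** *Let $r=1-1/\kappa$ and $\gamma>2c_0/r$.*

1. *The unique optimal plastic design occupies the annulus $A=\{r<|x|<1\}$.*
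2. *The largest principal stress of the elastic solution in $A$ exceeds the bound $\kappa$ by the factor $2\kappa/(2\kappa-1)$.*
3. *For any $U>0$, $\beta_n>0$ and $\epsilon_n\to0$, one has $m(\epsilon_n,\beta_n)\to m_{\rm pl}$ if and only if $\beta_n/\epsilon_n\to0$.*

*Proof.* Let $(E,s)$ be a plastic design and $V=\Omega\setminus E$. Extended by $I$ outside $\Omega$, the field $s$ is divergence-free in $\mathbb R^2$. Hence
$$
\kappa I-s=\operatorname{cof}D^2f
$$
for a convex Airy function $f$ with Lipschitz gradient. After subtracting an affine function, $f=(\kappa-1)|x|^2/2$ outside $\Omega$.

As in the translation method for composites (cf. [13]), we use the fact that the determinant is a null Lagrangian:
$$
\kappa^2|V|\le\int_\Omega\det D^2f\,dx=\pi(\kappa-1)^2.
$$
Thus $|V|\le\pi r^2$. By Step 1 of Lemma 2.2, $\chi_V$ has zero trace on $\partial\Omega$. The isoperimetric inequality therefore gives
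$$
J(E)\ge\gamma\pi-\gamma|V|+2c_0\sqrt{\pi|V|}.
$$
The right-hand side is strictly concave in $|V|$. Since $\gamma r>2c_0$, its minimum on $[0,\pi r^2]$ is attained only at $\pi r^2$.

This lower bound is attained. Take $\nabla f=\kappa x$ for $|x|\le r$ and $\nabla f=(\kappa-1)x/|x|$ in $A$. This yields the plastic design $(A,s_A)$ with
$$
s_A=\chi_A\Big(\kappa I-(\kappa-1)\frac{x\otimes x}{|x|^3}\Big).
$$
In any optimal design, $V$ is consequently a disc of radius $r$. Let $x_0$ be its centre.

If $|p|>\kappa-1$, the convex function $f(x)-p\cdot x$ has a strict local minimum outside $\overline\Omega$, and hence no other critical point. So $|\nabla f|\le\kappa-1$ on $\overline\Omega$. Since $\nabla f(\overline V)$ is a disc of radius $\kappa r=\kappa-1$, it follows that $\nabla f=\kappa(x-x_0)$ on $\overline V$.

For each unit vector $\nu$, both $\nu$ and $x_0+r\nu$ therefore minimize $f(x)-(\kappa-1)\nu\cdot x$. The function $f$ is constant on each of $\partial V$ and $\partial\Omega$. Comparing the two minimal values shows that $\nu\cdot x_0$ is independent of $\nu$, so $x_0=0$. The whole segment from $r\nu$ to $\nu$ consists of minimizers, which gives $\nabla f=(\kappa-1)\nu$ there. Hence $s=s_A$, proving the first assertion.

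Lamé's solution in $A$ has radial and hoop stresses $(1\mp r^2/|x|^2)/(1-r^2)$. Their maximum is $2/(1-r^2)=2\kappa^2/(2\kappa-1)$. This proves the second assertion.

In the third assertion, sufficiency is Theorem 3.2. Conversely, suppose that $m(\epsilon_n,\beta_n)\to m_{\rm pl}$, while $\beta_n\ge\lambda\epsilon_n$ along a subsequence for some $\lambda>0$. Choose feasible triples whose objective values tend to $m_{\rm pl}$. By Lemma 2.1 and uniqueness, they converge to $(A,s_A)$. Theorem 3.3 then gives a field $w$ with $e(w)=\mathbf C^{-1}s_A$ in the open annulus.

By isotropy, $\mathbf C^{-1}s=as-b(\operatorname{tr}s)I$ with $a>0$ and $a>2b$. Since $\operatorname{div}s_A=0$, strain compatibility gives
$$
0=\Delta\operatorname{tr}e(w)-\operatorname{div}\operatorname{div}e(w)=(a-b)\Delta\operatorname{tr}s_A\quad\text{in }A.
$$
But $\operatorname{tr}s_A=2\kappa-(\kappa-1)/|x|$ is not harmonic. ∎

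**Remark 5.2.** The discrepancy persists on polygons, where Theorem 4.2 applies. Fix $U$, and replace the disc by an inscribed regular $N$-gon $\Omega_N$, again with $t=\mathbf n$. For large $N$, no optimal plastic design $(E_N,s_N)$ in $\Omega_N$ is elastic.

To see this, fill the rest of the disc with material at stress $I$. Comparison with a rescaled copy of $(A,s_A)$ in the incircle, completed by the stress $I$, shows that these extended designs form a minimizing sequence for the disc. They converge to $(A,s_A)$, and their perimeter measures converge to that of the inner circle.

If infinitely many were elastic, with displacements $u_N$, we would have
$$
|e(\chi_{E_N}u_N)-\mathbf C^{-1}s_N\,dx|\le CU|D\chi_{E_N}|\quad\text{in }\Omega_N.
$$
In the limit, $\mathbf C^{-1}s_A$ would be a strain in $A$, which was excluded above.

### 5.2 A Long Beam Example

For $L\ge2$ and $0<\delta\le\frac12$, let
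$$
\Omega=(0,L)\times(-1-\delta,1+\delta),\qquad B=(0,L)\times(-1,1),
$$
with coordinates $(x,y)$. The left side of $\Omega$ is clamped. On $\Gamma_N=\{L\}\times[-1,1]$ we apply $t=(\tau,0)$ with $\tau=\frac14$. Let $\mathbf C$ be the identity, $K=\{A:\|A\|\le1\}$, and $U=\tau L$.

The bar $B$ is an elastic design, with $u=(\tau x,0)$ and $s^0=\tau\chi_B\,e_1\otimes e_1$. This stress also satisfies (1.1), with $\theta=\frac14$.

**Lemma 5.3.** *Let $\gamma\delta^2>3c_0$. If $(E,s)$ is a plastic design with $\int|s|^2\le2\tau^2L$, then $J(E)\ge J(B)$, with equality only for $E=B$. In particular, $B$ is the unique optimal elastic design.*

*Proof.* For smooth $g$ with $g(0)=0$, test the equilibrium equation with $(g(x),0)$ and with $(yg(x),-\int_0^xg)$. For almost every $x$ this gives
$$
\int s_{11}\,dy=2\tau,\qquad\int y\,s_{11}\,dy=0.\tag{5.1}
$$
Let $\omega(x)>0$ be the length of the vertical section of $E$, and let $N(x)$ be its perimeter in $(-1-\delta,1+\delta)$. Put $Q(x)=\tau^{-2}\int s_{11}^2\,dy$. Then $Q\ge4/\omega$ and $\int_0^LQ\le2L$. Since $\operatorname{Per}(E;\Omega)\ge\int_0^LN$, we have
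$$
J(E)-J(B)\ge\int_0^L\big[\gamma(\omega+Q-4)+c_0(N-2)\big]dx+\gamma\Big(2L-\int_0^LQ\,dx\Big).\tag{5.2}
$$

If $N\ge2$, the integrand is at least $\gamma(\omega-2)^2/\omega$.

If $N\le1$, the section is an interval that reaches the top or bottom of $\Omega$. Its midpoint $y_0$ has distance $\eta=1+\delta-\omega/2$ from the axis. Bessel's inequality for the functions $1$ and $y-y_0$, together with (5.1), gives $Q\ge4/\omega+48\eta^2/\omega^3$. Since $\omega\le3$,
$$
\omega+Q-4\ge\frac4\omega\big((\delta-\eta)^2+\eta^2\big)\ge\frac{2\delta^2}{3}.
$$
The integrand in (5.2) is then positive. This proves $J(E)\ge J(B)$.

Equality requires $\omega=2$ almost everywhere and $\int Q=2L$. The latter forces $s_{12}=s_{22}=0$, and equilibrium then gives $s=s^0$. So $B\subset E$, and $|E|=|B|$ yields $E=B$.

Finally, every elastic design satisfies $\int|s|^2=\int_{\Gamma_N}t\cdot u\le2\tau U=2\tau^2L$. ∎

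One might hope to avoid the plastic limit of Theorem 4.2 by taking $\epsilon$ comparable to $h$ or smaller. For a suitable beam this does not help. When $h/\epsilon$ is small or moderate, a thinner bar is cheaper than $B$. When it is large, the full domain is cheaper. For small $\delta$ these two ranges overlap.

**Theorem 5.4.** *For each $\vartheta$ there are $L$, $\delta$ and $\gamma$ such that $B$ is the unique optimal elastic design and the following holds on every sequence of $\vartheta$-regular meshes with $h_n\to0$.*

1. *If the $\beta_n$ are exact, then for arbitrary $\epsilon_n>0$ the problems (4.1) have minimizers $\rho_n$ for large $n$. Every choice of minimizers satisfies*
$$
\liminf_{n\to\infty}\int_\Omega|\rho_n-\chi_B|\,dx>0.
$$
2. *If $\epsilon_n=h_n^{2/3}$ and $\beta_n=h_n^{1/3}$, then minimizers exist for large $n$ and converge to $\chi_B$ in $L^1$.*

*Proof.* Write $a_n=h_n/\epsilon_n$, and let $m_n$ be the discrete optimal value. In Steps 1–3 the $\beta_n$ are exact. By (4.2), the parameter of Lemma 4.1 then satisfies
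$$
\alpha_n=4\beta_n\le48h_n/L,\qquad\alpha_n|\Omega|\le144h_n.
$$

*Step 1: the full domain.* Apply Lemma 4.1 to $\rho=1$ and $s=s^0$. This shows that the discrete problem is feasible for large $n$, and that
$$
m_n\le2\gamma L(1+\delta)+144a_n+O(h_n+\epsilon_nh_n).\tag{5.3}
$$
Along a subsequence on which $\epsilon_n$ is bounded away from zero, (5.3) bounds $\rho_n$ in $H^1$. This excludes convergence to $\chi_B$. We may therefore assume that $\epsilon_n\to0$.

*Step 2: a thinner bar.* Consider
$$
E_0=\big((0,L)\times(-\tfrac12,\tfrac12)\big)\cup\big((L-1,L)\times(-1,1)\big),\qquad|E_0|=L+1.
$$
Let $f\in C^{1,1}(\mathbb R)$ vanish for $|y|\ge1$, with $f''=-\tau$ for $|y|<\frac12$ and $f''=\tau$ for $\frac12<|y|<1$. Then $|f'|\le\tau/2$ and $|f|\le\tau/4$. Choose a nondecreasing $g\in C^{1,1}([0,L])$ with
$$
g=0\text{ on }[0,L-1],\qquad g(L)=1,\qquad g'(L)=0,\qquad|g'|\le2,\qquad|g''|\le4.
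$$
Define
$$
s_{11}=2\tau\chi_{\{|y|<1/2\}}+g(x)f''(y),\qquad s_{12}=-g'(x)f'(y),\qquad s_{22}=g''(x)f(y).
$$
This field is divergence-free, has the prescribed tractions, vanishes outside $E_0$, and satisfies $\|s\|\le2\tau$. Thus $(E_0,s)$ is a plastic design.

Let $\rho$ be the nodal interpolant of
$$
\min\Big\{1,\Big(2-\frac{\operatorname{dist}(\cdot,E_0)}{\epsilon_n+h_n}\Big)_+\Big\}.
$$
It equals $1$ on $\overline{E_0}\supset\Gamma_N$, and $|\nabla\rho|\le1/(2\vartheta(\epsilon_n+h_n))$. For large $n$ its transition region has area at most $CL(\epsilon_n+h_n)$, with an absolute constant $C$. Hence $P_{\epsilon_n}(\rho)\le c_2L(1+a_n)$, where $c_2$ depends only on $\vartheta$. Lemma 4.1 gives
$$
m_n\le\gamma(L+1)+c_2L(1+a_n)+144a_n+o(1+a_n).\tag{5.4}
$$

*Step 3: comparison.* Put $c_1=c_0\vartheta/5$, and fix
$$
L\ge\max\{2,288/c_1\},\qquad0<\delta<\min\Big\{\frac12,\frac{c_1}{4c_2}\Big\},\qquad\gamma>\frac{3c_0}{\delta^2}.
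$$
By Lemma 5.3, $B$ is the unique elastic optimum. Suppose that $\rho_n\to\chi_B$ along a subsequence. Since $\operatorname{Per}(B;\Omega)=2L$, lower semicontinuity and (4.4) give
$$
m_n\ge2\gamma L+2c_1L(1+a_n)-o(1+a_n).\tag{5.5}
$$
By the choice of $L$, we have $144a_n+o(1+a_n)\le c_1L(1+a_n)$ for large $n$. Comparing (5.5) with (5.3) and with (5.4) therefore yields
$$
c_1(1+a_n)\le2\gamma\delta,\qquad\gamma\le2c_2(1+a_n).
$$
These imply $c_1\le4c_2\delta$, contrary to the choice of $\delta$. The first assertion is proved.

*Step 4: inexact parameters.* Let $\epsilon=h^{2/3}$ and $\beta=h^{1/3}$, with $h$ small. Take $u=(\tau x,0)$ and $s=\mathcal P^hs^0$. Let $\rho$ be the interpolant of $q((1-|y|)/\epsilon)$, with its nodal values on $\Gamma_N$ raised to $1$.

On triangles meeting $B$ we have $\rho\ge q(-h/\epsilon)\ge\tau$, so the stress constraint holds. On triangles contained in $\overline B$ we have $e(u)=s$. Every other triangle has a vertex outside $\Gamma_N$ at which $\rho\le q(h/\epsilon)\le\frac23$. On such a triangle,
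$$
1-\mathcal P^h\rho\ge\tfrac19\ge\beta\tau\ge\beta\|e(u)-s\|.
$$
The triple is therefore feasible.

Raising the nodal values affects $O(\epsilon/h)$ triangles and changes the objective by $O(\epsilon^2/h)=o(1)$. The interpolation estimate in the proof of Theorem 4.2 now gives $\limsup m_n\le J(B)$.

By Lemma 2.1, every subsequence of minimizers has a further subsequence converging to a plastic design $(E,s)$ with $J(E)\le J(B)$. Since $\epsilon_n/\beta_n\to0$, (4.5) and weak lower semicontinuity give $\int|s|^2\le2\tau^2L$. Lemma 5.3 shows that $E=B$. ∎

## 6 Conclusions

In the 0–1 problem, decreasing $\beta$ only improves the reformulation. After phase-field relaxation it can change the mechanical model. In the plane and under (1.1), the limit for $\beta\ll\epsilon$ is plastic design, and an exact $\beta$ on resolving meshes always falls into this regime. The beam example shows that tuning $\epsilon$ cannot repair this in general. For that beam, a suitable choice with $h\ll\epsilon\ll\beta$ does converge, although it gives up exactness on each mesh.

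These results concern global minimizers and the double-obstacle potential, and they make no claim about the particular computations in [9]. When $\beta/\epsilon$ stays bounded away from zero, Theorem 3.3 bounds the cost of incompatibility from below, but we have not identified the full $\Gamma$-limit. An extension to three dimensions would need a replacement for Lemma 2.2.

## References

[1] S. Almi, U. Stefanelli, *Topology optimization for incremental elastoplasticity: a phase-field approach*, SIAM J. Control Optim. **59** (2021), 339–364.

[2] L. Ambrosio, V. Caselles, S. Masnou, J.-M. Morel, *Connected components of sets of finite perimeter and applications to image processing*, J. Eur. Math. Soc. **3** (2001), 39–92.

[3] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford University Press, 2000).

[4] J.-F. Babadjian, F. Iurlano, F. Rindler, *Concentration versus oscillation effects in brittle damage*, Comm. Pure Appl. Math. **74** (2021), 1803–1854.

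[5] G. Bellettini, M. Paolini, C. Verdi, *Γ-convergence of discrete approximations to interfaces with prescribed mean curvature*, Rend. Lincei Mat. Appl. **1** (1990), 317–328.

[6] L. Blank, H. Garcke, C. Hecht, C. Rupprecht, *Sharp interface limit for a phase field model in structural optimization*, SIAM J. Control Optim. **54** (2016), 1558–1584.

[7] B. Bourdin, A. Chambolle, *Design-dependent loads in topology optimization*, ESAIM Control Optim. Calc. Var. **9** (2003), 19–48.

[8] A. Braides, N. K. Yip, *A quantitative description of mesh dependence for the discretization of singularly perturbed nonconvex problems*, SIAM J. Numer. Anal. **50** (2012), 1883–1898.

[9] M. Burger, R. Stainko, *Phase-field relaxation of topology optimization with local stress constraints*, SIAM J. Control Optim. **45** (2006), 1447–1466. We refer to the preprint of January 14, 2005.

[10] W. S. Dorn, R. E. Gomory, H. J. Greenberg, *Automatic design of optimal structures*, J. Mécanique **3** (1964), 25–52.

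[11] F. Iurlano, *Fracture and plastic models as Γ-limits of damage models under different regimes*, Adv. Calc. Var. **6** (2013), 165–189.

[12] Z. Kammoun, H. Smaoui, *A direct approach for continuous topology optimization subject to admissible loading*, C. R. Mécanique **342** (2014), 520–531.

[13] G. W. Milton, *The Theory of Composites* (Cambridge University Press, 2002).

[14] L. Modica, *The gradient theory of phase transitions and the minimal interface criterion*, Arch. Rational Mech. Anal. **98** (1987), 123–142.

[15] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps* (Springer, Berlin, 1992).

[16] T. Schmidt, *Strict interior approximation of sets of finite perimeter and functions of bounded variation*, Proc. Amer. Math. Soc. **143** (2015), 2069–2084.

[17] M. Stolpe, K. Svanberg, *Modelling topology optimization problems as linear mixed 0–1 programs*, Int. J. Numer. Methods Eng. **57** (2003), 723–739.
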